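# Incremental k-Means Needs Jumps: A Polynomial Lower Bound for Every Insertion Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global k-means and its variants cluster points of $\mathbf R^d$ by repeatedly inserting one center and running k-means until it stops. We show that no rule for placing the new centers gives a constant approximation ratio for minimum sum-of-squares clustering. For every large $M$ there is an instance on which every $M$-partition obtained by insertions, made anywhere in $\mathbf R^d$, has a value $\Omega(M^{1/3}/\log^4M)$ times the optimum. The instance has dimension at most $M/2$ and at most $2M$ distinct points, some repeated exponentially often. We then determine the order of the number of jump moves, as used in j-means, which overcomes this obstacle. For any fixed $R$, staying within a factor $R$ of the optimum for all $k\le M$ requires $\Omega(M)$ jumps in the worst case. Conversely, a fixed (large) number of greedy jumps for each $k$ keeps the ratio at most 27 on every instance.

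**Keywords:** Clustering; Minimum sum-of-squares; Global k-means; j-means; Approximation ratio.

## 1. Introduction

Partitioning entities into homogeneous classes is a basic task of data analysis, and the number of classes is seldom known beforehand. Let the entities form a finite set $X$ of points of $\mathbf R^d$, with repetitions allowed. The most used criterion gives to a partition $P=\{C_1,\dots,C_k\}$, with centroids $m_1,\dots,m_k$, the value

$$f(P)=\sum_{i=1}^k\sum_{x\in C_i}\|x-m_i\|^2 .$$

We write $f_k^*$ for its minimum over all $k$-partitions.

The k-means heuristic (MacQueen 1967; Lloyd 1982) only finds a local optimum. Likas, Vlassis and Verbeek (2003) proposed to initialize it incrementally, by adding one well-chosen center to the centroids found for $k-1$ clusters. Their *global k-means* rests on the assumption that a suitable position for this center always leads to an optimal partition.

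Hansen, Ngai, Cheung and Mladenović (2005) refuted that assumption. They gave an optimal 2-partition from which every added point leads to an error of about 3% or more. Their experiments further suggested that insertions do not reorganize a partition enough when the number of clusters is large, and that *jump moves*, which relocate an existing center, are then needed.

A small error in a single step does not settle this. Some rule might always come close to the optimum, perhaps by passing deliberately through suboptimal partitions. This paper has two aims:

(i) to prove that no such rule exists. In dimension growing with $M$, and with repeated points, every incremental heuristic can miss $f^*_M$ by a factor $\Omega(M^{1/3}/\log^4M)$, even if it has unlimited computing power and knows $M$ (Theorem 1);

(ii) to find how many jumps are needed to keep a bounded ratio for all $k\le M$. In the worst case, the answer is $\Theta(M)$ (Theorems 2 and 3).

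Section 2 defines the heuristics and reviews earlier work. Section 3 presents the example behind (i), and Section 4 treats jumps. Section 5 concludes. The most technical proof is in the Appendix.

## 2. Insertions, Jumps and Known Guarantees

A *k-means iteration*, applied to a list of centers, assigns each entity to the first of its nearest centers, discards centers which receive nothing, and computes the centroids of the clusters obtained. Coincident entities thus stay together, and each cluster is the intersection of $X$ with a convex set. A partition is *stable* if an iteration applied to its centroids reproduces it. Iterations never increase the value, and reach a stable partition in finitely many steps.

A *move of order* $j\ge0$ starts from a stable partition. It deletes $j$ centroids, adds at most $j+1$ arbitrary points of $\mathbf R^d$, and iterates until the partition is stable. It counts for $j$ *jumps*. A move of order 0 is an *insertion*. The centroid-to-entity relocation of j-means (Hansen and Mladenović 2001), followed by k-means, is a move of order 1.

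A *run* is the sequence of stable partitions obtained from $\{X\}$ by successive moves. It is *incremental* if it has no jumps. Global k-means, its fast version, the modification of Bagirov (2008) and global k-means++ (Vardakas and Likas 2022) are all rules for choosing insertions. Other treatments of empty clusters are discussed after Theorem 1.

Guarantees are known when k-means is *not* run between insertions. The k-means++ seeding has expected ratio $O(\log k)$ (Arthur and Vassilvitskii 2007). There are even sequences of fixed centers whose every prefix is within a constant factor of the optimum (Mettu and Plaxton 2003; Lin, Nagarajan, Rajaraman and Williamson 2010). Theorem 1 shows that running k-means to convergence after each insertion makes both guarantees unattainable, although it never increases the current value. For fixed centers and the k-center criterion, Kozma (2026) proves that 2 is the best ratio, even with unlimited computation. For the incremental runs defined above, we know of no earlier lower bound valid for all rules beyond the one-step result of Hansen et al. (2005).

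For a fixed $k$, jumps repeated until none improves give a constant ratio (Arya et al. 2004; Kanungo et al. 2004; Gupta and Tangwongsan 2008). That analysis only guarantees a gain of order $f(P)/k$ per jump. Proposition 4 below guarantees a gain of order $f^*_{k-1}-f^*_k$, which is what makes a constant number of jumps per value of $k$ sufficient.

Its proof uses the pairing of centers from those papers, and a merging inequality as in Ostrovsky, Rabani, Schulman and Swamy (2012). It also adapts the *well-separated pairs* used for online clustering by Fichtenberger, Lattanzi, Norouzi-Fard and Svensson (2021) and by Chan, Jiang, Wu and Zhao (2025).

## 3. An Example Which Is Hard for Every Insertion Rule

The idea is as follows. A set of very heavy *anchors* absorbs the first centers. The next center, wherever it is inserted, is carried along a *chain* of points and is then pulled to a point $z$ by many light *satellites*. No group of satellites can move it far from $z$, so it is trapped.

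Each satellite lies next to a heavier *core*, just beyond the reach of this center. Once the cores have centers of their own, the center at $z$ is almost useless, but it cannot be recovered.

We describe the instance by weighted *sites*. All weights are rational. Multiplying them by a common denominator turns them into numbers of entities and changes no ratio.

**Example 1.** Let $M$ be large and put

$$\ell=\lceil\ln M\rceil,\quad \eta=\frac1\ell,\quad L=\Big\lfloor \frac{M^{1/6}}{3\sqrt\ell}\Big\rfloor,\quad H=\frac53,\quad t_j=\frac{(1+\eta)^j}{2}.$$

We may assume $\ell,L\ge10$. As $(1+\eta)^2\le5/4$, there is an integer $J$ with the parity of $M$ such that $4L^3\le t_J\le5L^3$. Let $n=(M-J-2)/2$, and let $e_1,\dots,e_n,u,v$ be an orthonormal basis of $\mathbf R^{n+2}$. The coordinates of a point $y$ are denoted by $y_i,y_u,y_v$. The sites are given in Table 1, where $1\le i\le n$, $0\le j\le J$, and $B$ is a large integer fixed below.

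**Table 1.** The sites of Example 1.

| Site | Position | Weight | $\kappa$ |
|---|---|---|---|
| anchor $A_0$ | $3u$ | $B$ | |
| anchor $A_i$ | $2Le_i$ | $B^{i+1}$ | |
| core $b_i$ | $(L+1/L)e_i+v/L$ | $w_b=\eta^2/L^2$ | $-4$ |
| chain point $q_j$ | $t_jv+Hu$ | $w_j=(1-\eta^2)^j/t_j^2$ | $-1$ |
| satellite $a_i$ | $(L-1/L)e_i$ | $w_a=50\ell/n$ | $4$ |
| $z$ | $-v/L$ | $w_z=w_b/2$ | $9$ |

Anchors, cores and chain points are called *principal*. There are exactly $2n+J+2=M$ principal sites, and at most $2M$ sites in all.

From $(1+\eta)^J\le10L^3\le\sqrt M/e$ and $\ln(1+\eta)\ge1/(\ell+1)$ we get $J\le\ell^2/2$. Hence $(1-\eta^2)^J\ge1/2$ and, for large $M$, $n\ge M/3\ge100\ell^3L^6$. It follows that

$$\tfrac12\le w_jt_j^2\le1,\qquad w_a\le w_z/L^4. \tag{1}$$

Let $r(x)$ be the distance from a site $x$ to the nearest anchor. The last column of Table 1 gives

$$\kappa(x)=r(x)^2-\|x\|^2=\min_{A}\big(\|A\|^2-2\langle A,x\rangle\big),$$

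the minimum being over all anchors. For any point $y$,

$$\|x-y\|^2-r(x)^2=\|y\|^2-2\langle x,y\rangle-\kappa(x). \tag{2}$$

It remains to fix $B$. A set of sites is *free* if it contains no anchor. Otherwise its heaviest anchor is its *leader*. The *ideal center* of a set is its leader or, if it is free, its centroid. Ideal centers do not depend on $B$, and the centroid of each set tends to its ideal center as $B\to\infty$. There are finitely many sets, so $B$ can be chosen with the following two properties.

**(B1)** If a site is strictly closer to the ideal center of one set than to that of another, the same holds for their centroids. In a stable partition, each site is therefore at least as close to the ideal center of its own cluster as to that of any other.

**(B2)** The squared distances from any site to the centroid of a set and to its ideal center differ by at most $1/4$.

We call a partition of the sites *trapping* if the anchors lie in distinct clusters and the cluster of $z$ contains no principal site. Such partitions cannot be avoided.

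**Proposition 1.** *Every stable partition of Example 1 into $n+2$ clusters is trapping.*

The proof is in the Appendix. Nor can such partitions be left.

**Proposition 2.** *Add to the centroids of a trapping partition any number of arbitrary points, possibly in a larger Euclidean space, and apply a k-means iteration. The resulting partition is trapping.*

*Proof.* Let the cluster of $z$ contain $p$ satellites, and have weight $W$ and centroid $m$. Put $s=w_z/W$, so that $pw_a/W=1-s$. By (1), $w_a/W\le s/L^4$. Thus

$$\|m-z\|^2\le\frac{(1-s)^2}{L^2}+p\Big(\frac{w_a}{W}\Big)^2L^2\le\frac{(1-s)^2+s(1-s)}{L^2}\le\frac1{L^2}.$$

The center $y$ to which $z$ is now assigned therefore satisfies $\|y-z\|\le1/L$. In particular $y_v\le0$, $|y_u|\le1/L$ and $|y_i|\le1/L$.

The right-hand side of (2) is then at least $4-2(1+L^{-2})$ if $x$ is a core, and at least $1-2H/L$ if $x$ is a chain point. If $x$ is an anchor, then $r(x)=0$ and $\|x-y\|\ge2$. So every principal site $x$ satisfies

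$$\|x-y\|^2\ge r(x)^2+\tfrac12 .$$

But the anchor nearest to $x$ is a leader, and by (B2) the centroid of its cluster is at squared distance at most $r(x)^2+1/4$ from $x$. Hence $x$ is not assigned to $y$.

Finally, by (B2) each anchor is assigned to a center within distance $1/2$ of it. Anchors are more than 1 apart, so they remain in distinct clusters. □

**Proposition 3.** *In Example 1, $0<f_M^*\le251\ell/L^2$. A cluster containing $p$ principal sites has a sum of squares of at least $\lfloor p/2\rfloor\,\eta^2/16$.*

*Proof.* There are more than $M$ sites, so $f_M^*>0$. Place a center at each principal site, and assign $a_i$ to $b_i$ and $z$ to $A_0$. This costs

$$50\ell\cdot\frac5{L^2}+w_z\Big(9+\frac1{L^2}\Big)\le\frac{251\ell}{L^2}.$$

Next, let $x,x'$ be distinct principal sites with weights $w\le w'$. We claim that $w\|x-x'\|^2\ge\eta^2/8$.

- If $x$ is an anchor, its weight and the distance are both at least 1.
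- If $x=b_i$, the $i$-th coordinates differ by at least $L/2$.
- If $x=q_j$, the $v$-coordinates differ by at least $\eta t_j/2$, and (1) applies.

Serving $x$ and $x'$ from one center costs at least $\frac{ww'}{w+w'}\|x-x'\|^2\ge\eta^2/16$. Summing over $\lfloor p/2\rfloor$ disjoint pairs completes the proof. □

We can now state the main result.

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $M$ there is an instance in $\mathbf R^d$, $d\le M/2$, with at most $2M$ distinct points and $f_M^*>0$, such that every partition $P$ into at most $M$ clusters which occurs in an incremental run satisfies*

$$f(P)\ge\gamma\,\frac{M^{1/3}}{(\ln M)^4}\,f_M^* .$$

*Proof.* Take Example 1. An insertion adds at most one cluster. So if a run ever has $n+2$ clusters or more, the first such partition has exactly $n+2$. It is trapping by Proposition 1, and all later ones are trapping by Proposition 2.

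Thus $P$ either has fewer than $n+2$ clusters or is trapping. In both cases at most $M-1$ of its clusters contain principal sites, so two principal sites share a cluster. By Proposition 3,

$$\frac{f(P)}{f^*_M}\ge\frac{L^2}{4016\,\ell^3},$$

and $L^2\ge M^{1/3}/(36\ell)$. □

The instance does not depend on the rule, so the bound holds with probability one for randomized rules.

Splitting a cluster into parts, with coincident entities kept together, clearly preserves the trapping property. The same proof therefore gives a second form of the result.

**Theorem 1′.** *In the same instance, start from any stable partition into $n+2$ clusters, for example an optimal one. Apply any sequence of splits and k-means iterations, with any number of arbitrary centers added before each iteration. Every partition into at most $M$ clusters so obtained satisfies the inequality of Theorem 1.*

This covers heuristics which produce a stable $k$-partition for each $k$ in turn, but which grow by splitting clusters or re-seed empty clusters at once.

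## 4. How Many Jumps Are Needed

Call a run *$R$-accurate up to $M$* if it contains, in this order, partitions $P_1,\dots,P_M$ such that $P_k$ has $k$ clusters and $f(P_k)\le Rf_k^*$. We first show that occasional jumps do not suffice.

**Theorem 2.** *For every $R\ge1$ there is an integer $M_0$ such that, for every multiple $M$ of $M_0$, there is an instance on which every run that is $R$-accurate up to $M$ makes at least $M/(6M_0^2)$ jumps.*

*Proof.* Let $Y$ be Example 1 built for $M_0$ clusters, with parameters $n$ and $\eta$. By Proposition 3, we can take $M_0$ so large that $\eta^2/128>Rf^*_{M_0}(Y)$.

Let $T=M/M_0$. The instance consists of the *copies* $Y+Dp_s$, $s=1,\dots,T$, where the $p_s$ are orthonormal and orthogonal to the space of $Y$. Let $\delta$ be the diameter of $Y$. A point is *near* a copy if it is within distance $\delta$ of one of its sites. For large $D$:

(a) no point is near two copies, and the centroid of a set of sites is near a copy only if the set is contained in that copy;

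(b) each site is strictly closer to the centroid of any set containing it than to any point near another copy;

(c) a cluster meeting two copies has a sum of squares above $RTf_1^*(Y)$, hence above $Rf_T^*$.

To see (a) and (b), let $\lambda$ be the share of copy $s$ in the weight of a set. The distance from a site of that copy to the centroid of the set lies between $(1-\lambda)D$ and $\sqrt2(1-\lambda)D+\delta$, and $\lambda$ takes finitely many values. Points near other copies are at distance at least $\sqrt2D-\delta$ from that site. Property (c) is clear.

By (c), the clusters of $P_T$ are the $T$ copies. We follow the run from $P_T$ to $P_M$.

Call a copy *isolated* if it is a union of clusters. Consider an iteration applied to the current centroids, possibly with extra points. By (a), the sites of an isolated copy go to its own centroids or to extra points near it. By (b), these centers attract no other site. So the copy stays isolated, and evolves as if it were alone.

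A move of order $j\ge1$ *hits* an isolated copy if it deletes one of its centroids, adds a point near it, or sends a site of another copy to one of its centroids in the first iteration. The first two events concern at most $2j+1$ copies.

For the third event, fix $y\in Y$. If $m+Dp_r$ is a centroid of an isolated copy $r$, its squared distance to $y+Dp_s$ is $2D^2+\|y-m\|^2$ for every $s\ne r$. Also, a site assigned to such a centroid outside its own copy has no remaining centroid in its own copy. Hence all translates of $y$ which go to a centroid of another isolated copy go to the same one. The third event thus concerns at most $2M_0$ copies, and the move hits at most $2j+1+2M_0\le3jM_0$ copies in all.

Suppose there are fewer than $T/(6M_0)$ jumps. Then more than $T/2$ copies are never hit. Each of them stays isolated and gains at most one cluster per move. By Propositions 1 and 2, its part of $P_M$ is trapping or has fewer than $n+2$ clusters. One of these two cases occurs for at least $T/4$ copies.

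Consider the sum $\sum(p-1)$ over the clusters of $P_M$ containing $p\ge1$ principal sites. There are $M$ principal sites and $M$ clusters, so this sum equals the number of clusters with no principal site. In either case it is at least $T/4$. Since $\lfloor p/2\rfloor\ge(p-1)/2$, Proposition 3 gives

$$f(P_M)\ge T\eta^2/128>RTf^*_{M_0}(Y)\ge Rf_M^*,$$

a contradiction. (The pairwise bound in Proposition 3 clearly also holds for sites in different copies.) □

For the converse we combine insertions with j-means. Let $K$ be an integer, and let $M$ be at most the number of distinct points of $X$. Starting from $P_1=\{X\}$, perform the following steps for $k=2,\dots,M$.

(i) While there are fewer than $k$ clusters, make an insertion at an entity which does not coincide with a centroid. Any rule may be used to choose it.

(ii) Repeat $K$ times: find the replacement of one centroid by one entity which most reduces the sum of squared distances to the nearest centers. If the reduction is positive, make this jump, run k-means, and apply (i) again if clusters were lost.

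(iii) Call the current partition $P_k$.

Each insertion in (i) strictly reduces the value, so the procedure terminates. The same remark shows that $\Delta_k=f^*_{k-1}-f^*_k$ is positive.

Fix $\alpha>14+4\sqrt{10}\approx26.65$. Then $\beta=1-4/\sqrt\alpha-6/\alpha$ is positive.

**Proposition 4.** *Let $P$ be a stable $k$-partition with $k\ge2$ and $f(P)>\alpha f_k^*$. Then some replacement of a centroid by an entity reduces the sum of squares by at least $\beta^3\Delta_k/864$.*

*Proof.* Write $f=f(P)$, $f^*=f_k^*$, $\Delta=\Delta_k$ and $\theta=\beta/12$. Let $O_1,\dots,O_k$ be an optimal partition, with centroids $o_i$ and sizes $n_i$. For an entity $x$, let $d_x$ and $d_x^*$ be its distances to its centroids in $P$ and in the optimal partition, and let $s_x=d_x+d_x^*$.

Let $\sigma(i)$ be a centroid of $P$ nearest to $o_i$, and put $E_i=n_i\|o_i-\sigma(i)\|^2$. Since $\|o_i-\sigma(i)\|\le s_x$ for $x\in O_i$, and $f^*<f/25$,

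$$\sum_iE_i\le\sum_xs_x^2\le\big(\sqrt f+\sqrt{f^*}\big)^2\le\tfrac32f. \tag{3}$$

Let $\rho_i$ be the distance from $o_i$ to the nearest other optimal centroid. Reassigning $O_i$ to that centroid shows that $n_i\rho_i^2\ge\Delta$. The open balls $U_i$ with center $o_i$ and radius $\rho_i/2$ are disjoint. Call $i$ *settled* if $U_i$ contains exactly one centroid of $P$ and $\|o_i-\sigma(i)\|\le\theta\rho_i$.

*Few indices are unsettled.* If $\|o_i-\sigma(i)\|>\theta\rho_i$, then $E_i>\theta^2\Delta$. By (3) there are at most $3f/(2\theta^2\Delta)$ such indices. They include all those whose ball contains no centroid of $P$.

Every other unsettled index has at least two centroids in its ball. With $k$ centroids and $k$ disjoint balls, such balls are no more numerous than the empty ones. Hence at most $3f/(\theta^2\Delta)$ indices are unsettled.

*Settled indices contribute little.* Let $i$ be settled, let $C$ be the cluster of $P$ with centroid $c=\sigma(i)$, and put $h=o_i-c$. The sum of $\langle x-c,h\rangle$ equals $E_i$ over $O_i$ and $0$ over $C$. Therefore

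$$E_i\le\sum_{x\in O_i\setminus C}\|h\|\,\|x-c\|+\sum_{x\in C\setminus O_i}\|h\|\,\|x-c\| .$$

If $x\in O_i\setminus C$, its centroid in $P$ is outside $U_i$, so $\rho_i\le2s_x$. Then $\|h\|\le2\theta s_x$ and $\|x-c\|\le(1+2\theta)s_x$.

If $x\in C\setminus O_i$, then $\rho_i\le\theta\rho_i+s_x$. Then $\|h\|\le\theta s_x/(1-\theta)$ and $\|x-c\|\le s_x$.

As $i$ ranges over the settled indices, each entity occurs at most once in each of the two sums. Using $\theta\le1/12$ and (3),

$$\sum_{i\text{ settled}}E_i\le4\theta\sum_xs_x^2\le6\theta f. \tag{4}$$

*The jumps.* We choose centroids $c_i$ of $P$ so that $c_i\ne\sigma(i')$ for all $i'\ne i$, and so that no centroid is chosen more than twice. If no other index has the same image as $i$, take $c_i=\sigma(i)$. If $k'$ indices remain, they have at most $k'/2$ images. So at least $k'/2$ centroids lie outside the image of $\sigma$, and these can be shared among the remaining indices.

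Let $y_i$ be the entity of $O_i$ nearest to $o_i$. Then $\sum_{x\in O_i}\|x-y_i\|^2\le2\sum_{x\in O_i}d_x^{*2}$.

For $x\in O_{i'}$ put $\varepsilon_x=\|x-\sigma(i')\|^2-d_x^2$. This is nonnegative because $P$ is stable. By (3),

$$\sum_x\varepsilon_x=f^*+\sum_iE_i-f\le2f^*+2\sqrt{ff^*}.$$

Replace $c_i$ by $y_i$. Assign $O_i$ to $y_i$, and assign any other entity of the cluster $C(c_i)$ of $c_i$ to $\sigma(i')$, where $O_{i'}$ is its optimal cluster. The reduction $g_i$ then satisfies

$$g_i\ge\sum_{x\in O_i}(d_x^2-2d_x^{*2})-\sum_{x\in C(c_i)}\varepsilon_x .$$

For every $i$, the first sum is at most $E_i$, because $d_x\le\|x-\sigma(i)\|$. Summing over the unsettled indices and using (4),

$$\sum_{i\text{ unsettled}}g_i\ge f-2f^*-6\theta f-4f^*-4\sqrt{ff^*}\ge(\beta-6\theta)f=\frac{\beta f}2 .$$

There are at most $3f/(\theta^2\Delta)$ terms, so one of them is at least $\beta\theta^2\Delta/6=\beta^3\Delta/864$. □

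**Theorem 3.** *Let $\alpha>14+4\sqrt{10}$ and $K\ge864\alpha/\beta^3$. On every instance, and for every insertion rule in step (i), the procedure (i)–(iii) gives $f(P_k)\le\alpha f_k^*$ for all $k\le M$. It makes at most $K$ jumps for each $k$.*

*Proof.* The partition $P_1$ is optimal. Suppose that $f(P_{k-1})\le\alpha f^*_{k-1}=\alpha f_k^*+\alpha\Delta_k$. No step increases the value. As long as the value exceeds $\alpha f_k^*$, each repetition in (ii) reduces it by at least $\alpha\Delta_k/K$, by Proposition 4. After $K$ repetitions it is therefore at most $\alpha f_k^*$. □

Theorem 3 bounds the number of jumps, not the number of k-means iterations. The constant $K$ is large and has not been optimized.

## 5. Conclusions

The weakness of incremental k-means does not lie in the choice of the new center. In Example 1 every choice, even one passing through an optimal partition, commits a center to a place from which neither insertions nor k-means iterations can remove it. The resulting ratio is polynomial in $M$.

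Jumps remedy this, and their number is determined up to a constant factor. For each fixed $R\ge27$, in the worst case, $\Theta(M)$ jumps are necessary and sufficient to stay within a factor $R$ of the optimum for all $k\le M$. The greedy jumps of j-means attain this bound.

The lower bounds are asymptotic and say nothing about typical data. We do not know whether some insertion rule has a bounded ratio in fixed dimension, or when the number of entities is polynomial in $M$. We also do not know whether the exponent $1/3$ can be raised, or whether a single jump for each $k$ suffices in Theorem 3.

## Appendix

**Proof of Proposition 1.**

We begin with some facts about the chain. Since $w_j=4\big(\frac{1-\eta}{1+\eta}\big)^j$ and $w_jt_j=2(1-\eta)^j$, geometric sums and (1) give

$$\sum_jw_j\le2(\ell+1),\qquad t_j\sum_{i\ge j}w_it_i\le\ell. \tag{5}$$

Let $S$ be a free cluster of a stable partition, with weight $W$ and centroid $c$. Note that $c_u\ge0$ and $c_i\ge0$ for all $i$.

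Suppose that $S$ contains chain points. By convexity their indices are consecutive. Let $j$ be the smallest one, and let $\bar q=\bar tv+Hu$ be their centroid. Extending this block of indices to infinity can only increase $\bar t$, so

$$\bar t\le t_j\,\frac{1/\eta}{(1+\eta)/(2\eta)}=\frac{2t_j}{1+\eta}. \tag{6}$$

Thus $\bar t\le1$ if $j=0$, and $\bar t\le2t_{j-1}$ if $j\ge1$.

The only site with a negative $v$-coordinate is $z$. Moreover $w_z/L\le1/(200L^3)$, while $w_jt_j\ge1/(10L^3)$ by (1). Hence

$$Wc_v\ge w_jt_j/2>0. \tag{7}$$

Now consider a stable partition into $n+2$ clusters. As there are only $n+1$ anchors, at least one cluster is free.

*Step 1: every anchor is a leader.* Suppose that $A_0$ is not. Its leader is then at squared distance $4L^2+9$ from it. By (B1), the centroid $c$ of every free cluster satisfies $\|c-3u\|^2\ge4L^2+9$, and so $\|c\|\ge2L$. Cores, satellites and $z$ have norm below $2L$, so every free cluster contains chain points.

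Let $q_j$ be the chain point of smallest index lying in any free cluster, and let $c$ be the centroid of that cluster. It is a convex combination of $\bar q$, with positive coefficient, and of sites of norm below $\|c\|$. Hence $\langle\bar q,c\rangle\ge\|c\|^2$. In particular $\|\bar q\|\ge2L$, so $j\ge1$ by (6).

By (6) and (7),

$$2\langle q_{j-1},c\rangle\ge\langle\bar q,c\rangle\ge\|c\|^2,$$

that is, $\|q_{j-1}-c\|\le\|q_{j-1}\|$. But $q_{j-1}$ lies in a cluster led by one of $A_1,\dots,A_n$, at squared distance $\|q_{j-1}\|^2+4L^2$ from it. This contradicts (B1), so $A_0$ is a leader.

If some $A_i$ with $i\ge1$ were not a leader, it would be at squared distance $8L^2$ from its own leader, but only $4L^2+9$ from $A_0$. This again contradicts (B1).

The anchors thus lie in distinct clusters, and there is exactly one free cluster $S$. Let $W$ be its weight and $c$ its centroid. By (B1) and (2), every site $x$ other than an anchor satisfies

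$$x\in S\ \Longrightarrow\ \|c\|^2\le\kappa(x)+2\langle x,c\rangle, \tag{8}$$

$$x\notin S\ \Longrightarrow\ \|c\|^2\ge\kappa(x)+2\langle x,c\rangle. \tag{9}$$

It remains to show that $S$ contains $z$, but no core and no chain point.

*Step 2: if $S$ contains a core, it contains a chain point.* Let $b_i\in S$. We have $Wc_i\le(w_a+w_b)(L+1/L)$ and $2(L+1/L)^2(w_a+w_b)\le3\eta^2$. So (8) gives

$$\|c\|^2+4\le3\eta^2/W+2c_v/L. \tag{10}$$

Suppose that $S$ has no chain point. Then $Wc_v\ge(w_b-w_z)/L=\eta^2/(2L^3)$, and (10) yields

$$\|c\|^2+4\le7L^3c_v\le2\langle q_J,c\rangle .$$

This contradicts (9) for $q_J$.

In Steps 3 to 5 we suppose that $S$ contains chain points and derive a contradiction. Let $j$ be their smallest index and $\lambda>0$ their share of $W$.

*Step 3: $S$ contains no core.* We first show that

$$1/W\le4(\|c\|^2+1). \tag{11}$$

If $j=0$, this follows from $W\ge w_0=4$. If $j\ge1$, then (9) for $q_{j-1}$, with (7) and (1), gives

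$$\|c\|^2+1\ge2t_{j-1}c_v\ge t_jc_v\ge\frac1{4W}.$$

If $S$ contained a core, then (10), (11) and $2c_v\le\|c\|^2+1$ would give

$$\|c\|^2+4\le(12\eta^2+1/L)(\|c\|^2+1),$$

which is false.

*Step 4: $\|c\|^2<4$.* Let $c_e=\sum_{a_i\in S}(w_a/W)a_i$ be the projection of $c$ on the span of the $e_i$. If $a_i\in S$, then (1) and (11) give

$$\langle a_i,c\rangle\le L^2w_a/W\le(\|c\|^2+1)/100 .$$

By (8) it follows that $\|c\|^2+1\le6$, and so $\langle a_i,c\rangle\le1/10$. Whether or not $S$ contains satellites, we get $\|c_e\|^2=\langle c_e,c\rangle\le1/10$.

Next, $c_u=\lambda H$ and $0<c_v\le\lambda\bar t$. If $j=0$, then $c_u^2+c_v^2\le H^2+1$ by (6). If $j\ge1$, then (6) and (9) for $q_{j-1}$ give

$$
\begin{aligned}
\frac{c_v^2}{\lambda}\le2t_{j-1}c_v&\le\|c\|^2+1-2Hc_u\\
&=c_v^2+(1-\lambda)^2H^2+\big(\|c_e\|^2+1-H^2\big)\\
&<c_v^2+(1-\lambda)^2H^2 .
\end{aligned}
$$

This forces $\lambda<1$ and $c_v^2<\lambda(1-\lambda)H^2$, whence $c_u^2+c_v^2<H^2$. In both cases $\|c\|^2\le H^2+1+1/10<4$.

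*Step 5: $S$ contains no chain point.* Since $\|c\|^2<4$ and $\langle a_i,c\rangle\ge0$, (9) shows that all satellites belong to $S$. Thus $W\ge50\ell$. By (5) and Step 3,

$$2Hc_u=2H^2\lambda\le\frac{4H^2(\ell+1)}{50\ell}<\frac14,\qquad 2t_jc_v\le\frac{2\ell}{W}\le\frac1{25}.$$

Hence $2\langle q_j,c\rangle<1$, which contradicts (8) for $q_j$.

So $S$ contains no chain point and, by Step 2, no core.

*Step 6: $z\in S$.* Otherwise $S$ consists of satellites only. Then $c_v=0$, and (9) for $z$ gives $\|c\|^2\ge9$.

Take $a_i\in S$. The satellites are orthogonal and have equal norms and weights, so $\langle b_i,c\rangle\ge\langle a_i,c\rangle=\|c\|^2$. Now (9) for $b_i$ gives $\|c\|^2\ge-4+2\|c\|^2$, that is, $\|c\|^2\le4$. This is a contradiction.

The partition is therefore trapping. □
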